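# Noiseless Ordinal Embedding with the Unstabilized Barzilai-Borwein Step Size: A Universal Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The SVRG-SBB method of Ma et al. (2018) fits a non-convex ordinal embedding model by variance reduced gradient steps. It adds a constant $\epsilon$ to the Barzilai-Borwein (BB) curvature estimate so that the step size cannot blow up. We ask whether the blow-up is harmful, and show that for the logistic loss and noiseless comparisons it yields an exponential speedup. With $\epsilon=0$ and long enough epochs, the step size grows and the loss decays geometrically. The common ratio is $r\approx1.7469$, the root above $1$ of $(r-1)^2=\log r$, whatever the data, dimension or margin. This holds from almost every initialization from which gradient flow fits the data, and the epoch length need only be polylogarithmic in the number of epochs. In contrast, every $\epsilon>0$ leaves a loss of order $1/(s\log s)$ after $s$ epochs. The same constant $r$ governs separable logistic regression and other homogeneous polynomial models.

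## Introduction

In ordinal embedding, $n$ objects are to be placed in $\mathbb R^d$ using only statements of the form "$i$ and $j$ are closer than $l$ and $k$". A standard approach minimizes a logistic loss over the coordinates (van der Maaten and Weinberger 2012). Ma et al. (2018) solve this problem by the stochastic variance reduced gradient (SVRG) method. They observe that the step size of Barzilai and Borwein (1988) can become very large, and cap it by adding $\epsilon>0$ to the estimated curvature. They then prove an $O(1/T)$ bound on the expected squared gradient norm after $T$ iterations.

That analysis refers to a minimizer and to bounded iterates. With noiseless comparisons, as in the simulations of Ma et al., no minimizer exists, and the loss can tend to zero only if the embedding escapes to infinity. The curvature vanishes along the way, which is the very situation the stabilizer was designed for. This suggests the following question:

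*"What does the BB step size do on noiseless comparisons if it is allowed to blow up?"*

Existing BB theory does not answer it. Linear rates for SVRG with BB steps assume strong convexity (Tan et al. 2016; Li, Wang, and Giannakis 2020) or a Polyak-Łojasiewicz inequality (Ma et al. 2019). The sharp rates of Yang and Yuan (2026) concern quadratics and nondegenerate minimizers. Other analyses add safeguards (Burdakov, Dai, and Huang 2019; Jin et al. 2026).

The closest results come from classification of separable data. For linear models, constant steps give a loss of order $1/T$ (Soudry et al. 2018). Exponential or nearly exponential decay is obtained by normalizing the gradient, scaling by the loss, line search, or prescribed increasing schedules (Nacson et al. 2019; Ji and Telgarsky 2021; Axiotis and Sviridenko 2023; Vaswani and Babanezhad 2025; Zhang et al. 2025; Kale et al. 2026). For non-convex homogeneous models, Lyu and Li (2020) determine the loss of gradient descent in terms of the sum of its step sizes, provided these obey a loss-dependent bound. They also show that limit directions are Karush-Kuhn-Tucker (KKT) points of the margin problem. In these works the growth of the step is designed or tested. The BB rule sees no function values and performs no test.

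We use the smoothed margin of Lyu and Li (2020) and the near-monotonicity of the normalized gradient exploited by Ji and Telgarsky (2020; 2021). Our contributions are as follows.

- We prove that the unstabilized method converges linearly, and identify the rate by matching upper and lower bounds. The margin affects the required epoch length and a polynomial prefactor, but not the ratio $r$. To our knowledge, this is the first exact rate for a stochastic BB method on a non-convex problem without a minimizer.
- We prove that every fixed stabilizer destroys linear convergence, on every sample path.
- For $d\ge n-1$, we prove that gradient flow fits any consistent comparisons from every affinely independent start. In that case the rate holds for almost every initialization.

## Noiseless Ordinal Embedding

### A. Problem Description

Let $\mathcal P$ be a set of $N$ comparisons $p=(i,j,l,k)$ with $i\ne j$ and $l\ne k$. For $X\in\mathbb R^{n\times d}$ with rows $x_i$, put
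$$q_p(X)=\|x_l-x_k\|^2-\|x_i-x_j\|^2 .$$
The objective is
$$F(X)=\frac1N\sum_{p\in\mathcal P}f_p(X),\qquad f_p=\ell(q_p),\qquad \ell(z)=\log(1+e^{-z}).\tag{1}$$
This is the logistic model of Ma et al. (2018), with the sign used in their gradient formulas. The data are *noiseless* if some $X$ has $q_p(X)>0$ for all $p$. Scaling such an $X$ shows that $\inf F=0$, although $F>0$ everywhere.

### B. Margin and Basin

Using the Frobenius norm, define
$$R=\|X\|,\qquad u=-\log(NF),\qquad \beta=\|\nabla u\|=\frac{\|\nabla F\|}{F},\qquad \Gamma=\frac{u}{R^2}.$$
The quantity $\Gamma$ is a smoothed version of the margin $\min_pq_p(X)/\|X\|^2$.

Let $\mathcal B$ be the set of initial points from which the gradient flow $\dot X=-\nabla F(X)$ drives $F$ to zero. The supplement shows that $\mathcal B$ is open and contains $\{u>2\}$. In particular it is nonempty for noiseless data.

## SVRG with Unstabilized BB Step Size

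### A. Motivation

A long epoch of $m$ steps of size $\eta$ approximates gradient flow for time $\tau=m\eta$. Consider exact flow on $F(x)=e^{-x}$, and put $\theta=\tau F(x)$. One epoch moves $x$ by $\log(1+\theta)$ and divides $F$ by $1+\theta$. The BB rule then replaces $\theta$ by
$$\Psi(\theta)=\frac{\log(1+\theta)}{\theta}.\tag{2}$$
Starting from $1$, the iterates are $0.693,\ 0.760,\ 0.744,\dots$, and they converge to the fixed point $r-1\approx0.7469$.

In (1) the path bends, the Hessian can be indefinite, and the gradients are sampled. The main point of the proof is that bending forces $\beta$ to decrease, and $\log\beta$ can decrease by only about $\log(1/\Gamma)$ in total. Most epochs must therefore follow (2).

### B. The Algorithm

Epoch $s$ starts at $X_0^s=\tilde X^s$. For $t=0,\dots,m_s-1$ it draws $p_t\in\mathcal P$ uniformly and independently, and sets
$$X^s_{t+1}=X^s_t-\eta_s\big(\nabla f_{p_t}(X^s_t)-\nabla f_{p_t}(\tilde X^s)+\nabla F(\tilde X^s)\big).$$
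The next snapshot is $\tilde X^{s+1}=X^s_{m_s}$. Write $\tau_s=m_s\eta_s$. The value $\tau_0$ is an input, and for $s\ge1$,
$$\tau_s=\frac1{|\kappa_s|+\epsilon},\qquad \kappa_s=\frac{\langle\tilde X^s-\tilde X^{s-1},\nabla F(\tilde X^s)-\nabla F(\tilde X^{s-1})\rangle}{\|\tilde X^s-\tilde X^{s-1}\|^2}.\tag{3}$$
With $m_s\equiv m$, this is the iteration SVRG-SBB$_\epsilon$ of Ma et al. (2018). We let $m_s$ grow only to obtain limits along an infinite run.

A subscript $s$ on $F,R,u,\beta,\Gamma$ denotes the value at $\tilde X^s$. We put
$$\theta_s=\tau_sF_s\beta_s^2,$$
the ratio of $\tau_s$ to the Polyak step $F_s/\|\nabla F(\tilde X^s)\|^2$.

### C. Convergence Results

The first result is non-asymptotic. Its conditions on $\tilde X^0$ hold, for a suitable $\gamma$, at every large multiple of an embedding that satisfies all comparisons.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\epsilon=0$, $m_s\equiv m$, $S\ge2$ and $\alpha,\gamma,\delta\in(0,1)$. Suppose that*
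$$\Gamma_0\ge\gamma,\qquad u_0\ge\frac{C}{\alpha\gamma^2},\qquad 0<\theta_0\le2,\qquad m\ge\frac{CN}{\alpha^2\gamma^6}\log^3\frac{2S}{\delta}.$$
*Then, with probability at least $1-\delta$, for all $1\le s\le S$ we have $\kappa_s>0$ and*
$$\Big|\log\frac{F_0}{F_s}-s\log r\Big|+\Big|\log\frac{\eta_s}{\eta_1}-s\log r\Big|\le C\log\frac2\gamma+\alpha s .$$

The second result does not require the starting point to satisfy the comparisons.

**Theorem 2.** *Let $\epsilon=0$. For almost every $(\tilde X^0,\tau_0)\in\mathcal B\times(0,\infty)$ and all $\alpha,\delta\in(0,1)$, there is $M$ such that each of the following holds with probability at least $1-\delta$.*

*(i) If $S\ge2$ and $m_s\equiv m\ge M\log^3S$, then for all $s\le S$,*
$$|\log F_s+s\log r|+|\log\tau_s-s\log r|\le M+\alpha s .$$

*(ii) If $m_s\ge M(s+1)^3$ for all $s$, then*
$$F_s/F_{s+1}\to r,\qquad \tau_{s+1}/\tau_s\to r,\qquad\theta_s\to r-1 .$$
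*Moreover, every limit point of $\tilde X^s/\|\tilde X^s\|$ is a positive multiple of a KKT point of*
$$\min\ \|X\|^2\quad\text{subject to}\quad q_p(X)\ge1\ \ (p\in\mathcal P).\tag{4}$$

Thus the BB rule settles at about $0.7469$ times the Polyak step without ever evaluating $F$. The stabilized rule behaves very differently.

**Theorem 3.** *Let $\epsilon>0$.*

*(i) For every initialization, all epoch lengths and every infinite run,*
$$\sum_s\max_tF(X^s_t)=\infty .$$

*(ii) For every $(\tilde X^0,\tau_0)\in\mathcal B\times(0,\infty)$ and $\delta\in(0,1)$, there is $M$ such that, if $m_s\ge M(s+1)^3$, then with probability at least $1-\delta$,*
$$\tau_s\to1/\epsilon\qquad\text{and}\qquad F_s=\Theta\big(1/(s\log s)\big).$$

With the epoch lengths of parts (ii), reaching loss $1/D$ takes $\Theta(\log D)$ epochs without the stabilizer and $\Theta(D/\log D)$ epochs with it.

The gain is more than a rescaling of $X$. In the limit of infinitely long epochs, both methods move along the same gradient flow curve. After $s$ epochs one has reached time $r^{s+o(s)}$, and the other time $(1+o(1))s/\epsilon$.

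In full dimension, the restriction to $\mathcal B$ excludes only a null set.

**Theorem 4.** *Let $d\ge n-1$, and suppose that all comparisons hold strictly for some symmetric dissimilarity. Then $\mathcal B$ contains every $X$ with affinely independent rows.*

Saddle avoidance for full-rank factorizations (see Li, Luo, and Lyu 2021) concerns convergent trajectories. Theorem 4 also excludes escape to infinity at positive loss, using the fact that the flow conserves the volume of the simplex spanned by the points.

We prove Theorems 1 and 2 whenever the $q_p$ are homogeneous polynomials of a common degree $h\ge1$, with $\Gamma=u/R^h$ and
$$\|\nabla^jq_p(X)\|\le K\|X\|^{h-j}\qquad(j=0,1,2).\tag{5}$$
The constant $C$ then depends on $(h,K)$, while $r$ is unchanged. Ordinal embedding has $(h,K)=(2,4)$, and logistic regression has $h=1$. All proofs are in the supplement.

## Conclusions

On noiseless comparisons with the logistic loss, the blow-up of the BB step size gives linear convergence at a universal rate, and any fixed stabilizer removes it.

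The required epochs are long. We have not optimized the factor $\gamma^{-6}$, the constant $M$ is not explicit, and we do not claim fewer gradient evaluations than the normalized methods cited above. Our results do not cover noisy comparisons, short epochs, or the hinge and Student-$t$ losses, where stabilization may well be useful.

---

# Supplementary Materials

## Preliminaries

We assume (5). The letters $C,c$ denote positive constants depending only on $(h,K)$.

From $-\ell'=1-e^{-\ell}$ and $0\le1-(1+\ell)e^{-\ell}\le\ell^2/2$ we obtain
$$\ell(1-\ell/2)\le-\ell'\le\ell,\qquad-\ell/2\le(\log\ell)''\le0.\tag{6}$$
Write $\nabla u=\sum_p\lambda_p\nabla q_p$ with $\lambda_p=-\ell'(q_p)/(NF)$. Since $f_p\le e^{-u}$,
$$0\le\lambda_p\le e^{u-q_p},\qquad 1-e^{-u}/2\le\sum_p\lambda_p\le1.\tag{7}$$
The identity $q_p=-\log(e^{f_p}-1)$ gives $u-e^{-u}\le\min_pq_p\le u+\log N$. By Euler's identity, whenever $u\ge2$,
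$$hu(1-e^{-u})\le\langle\nabla u,X\rangle\le\beta R\le KR^h.\tag{8}$$
In particular $\Gamma\le2K$, and $\chi:=\beta R/(hu)$ satisfies $\chi\ge1-e^{-u}$.

The gradient flow exists for all $t\ge0$, because $\int\|\dot X\|^2dt\le F(X(0))$. It satisfies $\dot u=F\beta^2$ and $|\dot R|\le F\beta$. Once $u\ge2$,
$$\frac{d\log\Gamma}{du}\ge\frac1u\Big(1-\frac1\chi\Big)\ge-e^{-u}.$$
Hence $\Gamma$ converges to a positive limit. By (8), $\beta$ is then bounded below, so $u\to\infty$. Thus $\mathcal B$ is the open set of points whose flow enters $\{u>2\}$.

**Normalized coordinates.** In epoch $s$, write $X=\tilde X^s+y/\beta_s$ and
$$G_p(y)=f_p(X)/F_s,\qquad G(y)=F(X)/F_s,\qquad\phi=-\log G=u-u_s .$$
Then $\phi(0)=0$ and $\|\nabla\phi(0)\|=1$. The epoch becomes SVRG for $G$, with iterates $y_t$, snapshot $0$ and step size $\theta_s/m_s$.

Let $z(t)$ be the gradient flow of $G$ from $0$. Since $\dot z=G\nabla\phi$, along this flow
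$$\frac d{dt}e^{\phi}=\|\nabla\phi\|^2,\qquad\|\dot z\|=\frac{\dot\phi}{\|\nabla\phi\|}.\tag{9}$$
Let $\Delta=y_{m_s}$, and put
$$a_s=\phi(\Delta)=\log\frac{F_s}{F_{s+1}},\qquad\rho_s=\|\nabla\phi(\Delta)\|=\frac{\beta_{s+1}}{\beta_s}.$$
Rule (3) gives
$$\hat\kappa:=\frac{\kappa_{s+1}}{F_s\beta_s^2}=\frac{\langle\nabla\phi(0),\Delta\rangle-e^{-a_s}\langle\nabla\phi(\Delta),\Delta\rangle}{\|\Delta\|^2},\qquad\theta_{s+1}\le\frac{e^{-a_s}\rho_s^2}{|\hat\kappa|},\tag{10}$$
with equality when $\epsilon=0$. We drop the index $s$ when it is clear.

## Proof of Theorem 1

Fix $\gamma\in(0,1)$ and a sufficiently small $c_0=c_0(h,K)>0$. Call epoch $s$ *regular* if
$$\Gamma_s\ge\gamma/2,\qquad\nu_s:=\frac1{\gamma^2u_s}\le c_0,\qquad0<\theta_s\le2 .$$
For such an epoch put $\Lambda=KR_s^{h-1}/\beta_s$. By (8), $1\le\Lambda\le4K/\gamma$.

**Lemma 1 (Geometry of an epoch).** *In a regular epoch, on the ball $\|y\|\le10$, we have $|R/R_s-1|\le C/u_s$ and*
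$$\|\nabla G_p\|\le C\Lambda G_p,\qquad c\gamma\Lambda\le\|\nabla\phi\|\le C\Lambda,\qquad-C\Lambda^2I\preceq\nabla^2\phi\preceq C\nu(\gamma\Lambda)^2I.\tag{11}$$
*Let $b=\|\nabla\phi(z(\theta))\|$. For $0\le t\le\theta$ we have $\|z(t)\|\le3$, $\|\nabla\phi(z(t))\|\le1+C\nu$, and*
$$(1-C\nu)b^2t\le e^{\phi(z(t))}-1\le(1+C\nu)t,\qquad\|z(t)\|\le(1+C\nu)\frac{\phi(z(t))}b.\tag{12}$$

*Proof.* The bound on $R$ follows from $\beta_sR_s\ge u_s/2$. By (5) and (8),
$$\|\nabla_yq_p\|\le C\Lambda,\qquad\|\nabla_y^2q_p\|\le C\Lambda^2/R_s^h\le C\Lambda^2/u_s .$$
With (6), this gives the upper bounds on $\|\nabla G_p\|$ and $\|\nabla\phi\|$. Hence $u\ge u_s-C/\gamma\ge u_s/2$ on the ball. Now (8) gives $\beta\ge c\gamma R_s^{h-1}$, which is the lower bound on $\|\nabla\phi\|$.

With weights $w_p=f_p/(NF)$,
$$-\nabla^2\phi=\operatorname{Cov}_w(\nabla\log f_p)+\sum_pw_p\big[(\log\ell)''(q_p)\nabla q_p\nabla q_p^\top+(\log\ell)'(q_p)\nabla^2q_p\big].$$
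The covariance lies between $0$ and $C\Lambda^2I$. By (6), the sum has norm at most $C\Lambda^2(e^{-u_s/2}+1/u_s)\le C\nu(\gamma\Lambda)^2$. This proves (11).

Along the flow $G\le1$, so $\frac d{dt}\log\|\nabla\phi\|\le C\nu$ while $z$ is in the ball. The speed is therefore at most $1+C\nu$ for $t\le2$, which gives $\|z\|\le3$. The same differential inequality gives $(1-C\nu)b\le\|\nabla\phi(z(t))\|\le1+C\nu$ on $[0,\theta]$. Integrating (9) yields (12). ∎

By (11), $\phi$ is nearly concave on the ball:
$$\phi(y')\le\phi(y)+\langle\nabla\phi(y),y'-y\rangle+C\nu(\gamma\Lambda)^2\|y'-y\|^2.\tag{13}$$
Also, $\nabla^2G=G(\nabla\phi\nabla\phi^\top-\nabla^2\phi)$ lies between $-C\nu GI$ and $C\Lambda^2GI$.

Given a tolerance $\zeta_s\in[0,c_0]$, call a regular epoch *tracked* if
$$\max_{t\le m}\|y_t-z(\theta t/m)\|\le\sigma:=\zeta\gamma^3\Lambda\theta .$$

**Lemma 2 (Behavior of the inner loop).** *Let $\zeta>0$ and $\delta\in(0,1)$. If $m\ge CN\gamma^{-6}\zeta^{-2}\log(3/\delta)$, then a regular epoch is tracked with conditional probability at least $1-\delta$.*

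*Proof.* Put $\hat\eta=\theta/m$ and $E_t=y_t-z(\hat\eta t)$, and stop the process when $\|E_t\|>\sigma$. Before stopping, $G\le e^{C\Lambda\sigma}\le2$ on the segment from $z(\hat\eta t)$ to $y_t$. We have
$$E_{t+1}=(I-\hat\eta H_t)E_t+D_t-\hat\eta W_t,$$
where the terms are as follows.

- $H_t$ is the average of $\nabla^2G$ on that segment, so $-C\nu I\preceq H_t\preceq C\Lambda^2I$.
- $D_t$ is the deterministic Euler error of the flow, so $\|D_t\|\le C\hat\eta^2\Lambda^2$.
- $W_t$ is the centered sampling error. Since $G_p\le NG$, (11) gives $\|W_t\|\le CN\Lambda$ and $\mathbb E_t\|W_t\|^2\le CN\Lambda^2$.

For small $c_0$ and the stated $m$, the predictable part has norm at most
$$\|E_t\|+C\hat\eta\nu\sigma+C\hat\eta^2\Lambda^2\le\|E_t\|+\frac{\sigma}{4m}.$$

We use an exponential potential in the manner of Pinelis (1994). Let $\mu=2\log(3/\delta)/\sigma$ and $V(E)=\exp\sqrt{1+\mu^2\|E\|^2}$. Then $\log V$ is increasing and $\mu$-Lipschitz in $\|E\|$, and $\nabla^2V\preceq2\mu^2VI$. The bound on $m$ ensures $\mu\hat\eta\|W_t\|\le1$, so Taylor's formula gives
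$$\mathbb E_tV(E_{t+1})\le V(E_t)\exp\Big(\frac{\mu\sigma}{4m}+C\mu^2\hat\eta^2N\Lambda^2\Big)\le V(E_t)\,e^{\mu\sigma/(2m)}.$$
The stopped potential thus has expectation at most $e^{1+\mu\sigma/2}$ at time $m$. It exceeds $e^{\mu\sigma}$ if tracking fails, and Markov's inequality finishes the proof. ∎

Put $\xi_s=\nu_s+\zeta_s$. The next lemma shows that the BB step cannot be too long.

**Lemma 3 (One epoch).** *For any $\epsilon\ge0$, a tracked epoch satisfies:*

*(a) $0<a\le2$, $\ |\rho-b|\le C\zeta b$, $\ \rho\le1+C\xi$, and*
$$(1-C\xi)\rho^2\theta\le e^a-1\le(1+C\xi)\theta,\qquad(1-C\xi)a\le\|\Delta\|\le(1+C\xi)a/\rho;$$

*(b) $0<\hat\kappa\le C\Lambda^2$ and $0<\theta_{s+1}\le2$;*

*(c) if $\epsilon=0$, then $\theta_{s+1}\ge c\max\{\gamma^2,\rho^4\theta\}$;*

*(d) $\displaystyle\log\frac{\Gamma_{s+1}}{\Gamma_s}\ge\frac a{u_{s+1}}\Big(1-\frac{1+C\xi}{\chi_{s+1}}\Big)\ge-\frac{C\xi a}{u_{s+1}}$.*

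*Proof.* (a) Let $\bar a=\phi(z(\theta))$. By (12), $c\theta b^2\le\bar a\le1.2$. Since $b\ge c\gamma\Lambda$,
$$\sigma\le\Lambda\sigma\le\Lambda^2\sigma\le C\zeta\theta b^3 .$$
By (11), it follows that $|\rho-b|\le C\zeta b$, $|a-\bar a|\le C\zeta\bar a$ and $\|\Delta-z(\theta)\|\le C\zeta\bar a/b$. The lower bound on $\|\Delta\|$ follows from (13), and the other claims from Lemma 1.

(b) Apply (13) in both directions between $0$ and $\Delta$, and use $\gamma\Lambda\le C\rho$. Then (10) and (a) give
$$\hat\kappa\ge\frac{a(1-e^{-a})}{\|\Delta\|^2}-C\nu\rho^2\ge(1-C\xi)\rho^2\,\frac{1-e^{-a}}a>0 .$$
Hence $\theta_{s+1}\le(1+C\xi)a/(e^a-1)\le2$.

The function $\phi$ is nonnegative at $0$ and $\Delta$ and nearly concave, so $G\le C$ on the segment between them. Since $\hat\kappa$ is an average curvature of $G$ on this segment, $\hat\kappa\le C\Lambda^2$.

(c) We also have $\hat\kappa\le(1+\rho)/\|\Delta\|\le C/(\rho^2\theta)$. Insert the two upper bounds on $\hat\kappa$ into (10), and use $\rho\ge c\gamma\Lambda$.

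(d) We have $\log(u_{s+1}/u_s)\ge a/u_{s+1}$. By (a) and Lemma 1,
$$h\log\frac{R_{s+1}}{R_s}\le\frac{h\|\Delta\|}{\beta_sR_s}\le\frac{(1+C\xi)ha}{\beta_{s+1}R_{s+1}}=\frac{(1+C\xi)a}{\chi_{s+1}u_{s+1}}.$$
Subtract, and use $\chi_{s+1}\ge1-\nu$ for the second inequality. ∎

To recover (2), we also need a sharp lower bound on $\langle\nabla\phi(\Delta),\Delta\rangle$. We obtain it by looking one epoch ahead. Define
$$P_s=\Big|\log\frac{\theta_s}{r-1}\Big|,\qquad\omega_s=\xi_s+\xi_{s+1}+|\log\rho_s|+|\log\rho_{s+1}|.$$

**Lemma 4 (Two epochs).** *If $\epsilon=0$ and epochs $s$ and $s+1$ are tracked, then*
$$P_{s+1}\le P_s-\tfrac12\min\{P_s,1\}+C\omega_s,\tag{14}$$
$$|a_s-\log r|\le2\min\{P_s,1\}+C\omega_s.\tag{15}$$

*Proof.* By Lemma 3(a), $|\log\frac{e^a-1}{r-1}|\le P_s+C\omega$. Since $x\mapsto\log(1+e^x)$ is $1$-Lipschitz and $|a-\log r|\le2$, we get (15).

By Lemma 3(b,c), $P_{s+1}\le P_s+C+4\omega$. This implies (14) when $\omega$ exceeds any fixed positive constant. So assume that $\omega$ is small, and write $\approx$ for equality up to a factor $1+O(\omega)$.

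Let $v=\nabla\phi(0)$ and $v'=\nabla\phi(\Delta)/\rho$, both unit vectors. By Lemma 3(a) and (13),
$$a\approx\|\Delta\|\approx\langle v,\Delta\rangle\approx\log(1+\theta).$$
Let $t=\min\{\theta_s,\theta_{s+1}\}$, so that $c\theta\le t\le\theta$ by Lemma 3(c). Let $z'$ be the normalized flow of epoch $s+1$. Its displacement in the coordinates of epoch $s$ is $w=z'(t)/\rho$. Applying (12), (13) and Lemma 3(a) in epoch $s+1$ gives
$$\phi(\Delta+w)-a\approx\|w\|\approx\langle v',w\rangle\approx\log(1+t).$$
We have $\|\Delta+w\|\le\min\{10,C\theta\}$, so (13) in epoch $s$ gives
$$\langle v,w\rangle\ge\phi(\Delta+w)-C\nu\theta^2-\|\Delta\|\ge\|w\|-C\omega\theta\ge(1-C\omega)\|w\|.$$
The angles between $\Delta$ and $v$, between $v$ and $w$, and between $w$ and $v'$ are therefore all $O(\sqrt\omega)$. Hence $\langle\nabla\phi(\Delta),\Delta\rangle\approx a$. Substituting in (10),
$$\frac1{\theta_{s+1}}=\frac{e^a-1}a+O\Big(\frac\omega\theta\Big)=\frac1{\Psi(\theta)}+O\Big(\frac\omega\theta\Big).\tag{16}$$
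Note that $1\le1/\Psi\le2$ on $(0,2]$.

If $\theta\le1/8$, then (16) gives $1/\theta_{s+1}\le2+1/(4\theta)\le1/(2\theta)$. Since $\theta_{s+1}\le2$ and $P_s>1.7$, we get $P_{s+1}\le\max\{P_s-\log2,\,1\}\le P_s-1/2$.

If $\theta>1/8$, then (16) gives $\theta_{s+1}\approx\Psi(\theta)$. On $(0,2]$,
$$\frac{d\log\Psi}{d\log\theta}=\frac{\theta}{(1+\theta)\log(1+\theta)}-1\in[-0.4,\,0].$$
Since $\Psi(r-1)=r-1$, we get $P_{s+1}\le0.4P_s+C\omega$. ∎

The lemmas combine into a deterministic statement.

**Proposition 1.** *There is $c_1>0$ such that the following holds. Let $\Gamma_0\ge\gamma$, $\nu_0\le c_1$ and $0<\theta_0\le2$. Suppose that either $\zeta_s\le c_1/\log(2S)$ for all $s<S$, or $\sum_s\zeta_s\le c_1$. If every regular epoch $s<S$ is tracked, then all epochs $s\le S$ are regular. If also $\epsilon=0$, then for $s\le S$,*
$$\sum_{j<s}\big(|a_j-\log r|+|\log\rho_j|\big)\le C\log\frac2\gamma+C\sum_{j<s}\xi_j.\tag{17}$$

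*Proof.* Suppose that the epochs before $s$ are regular. Lemma 3 gives $u_s\ge u_0$ and $0<\theta_s\le2$. Moreover,
$$\sum_{j<s}\frac{\nu_ja_j}{u_{j+1}}=\frac1{\gamma^2}\sum_{j<s}\Big(\frac1{u_j}-\frac1{u_{j+1}}\Big)\le\nu_0,\qquad\sum_{j<s}\frac{a_j}{u_{j+1}}\le\log\frac{u_s}{u_0}\le\log(2S).$$
Under either hypothesis on $\zeta$, Lemma 3(d) gives $\Gamma_s\ge e^{-Cc_1}\gamma\ge\gamma/2$. Regularity follows by induction.

By (8), $R_s^h\ge u_0/(2K)\ge c\gamma R_0^h$ and $\beta_s\ge\gamma R_s^{h-1}/4$. Hence $\beta_0/\beta_s\le C\gamma^{-2}$. Since $\log\rho_j\le C\xi_j$,
$$\sum_{j<s}|\log\rho_j|\le\log\frac{\beta_0}{\beta_s}+C\sum_{j<s}\xi_j\le C\log\frac2\gamma+C\sum_{j<s}\xi_j .$$
A bound of the same form therefore holds for $\sum_{j\le s-2}\omega_j$.

For $\epsilon=0$, Lemma 3(b,c) gives $P_1\le C\log(2/\gamma)$. Sum (14) over $1\le j\le s-2$ and apply (15). The remaining terms $|a_j-\log r|$, for $j=0$ and $j=s-1$, are at most $2$ each. ∎

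*Proof of Theorem 1.* Take $\zeta_s=c\alpha/\log(2S)$, and apply Lemma 2 with $\delta/S$ in place of $\delta$. With probability at least $1-\delta$, every regular epoch $s<S$ is tracked. Proposition 1 then gives (17), and Lemma 3(b) gives $\kappa_s>0$. We have
$$\log\frac{F_0}{F_s}=\sum_{j<s}a_j,\qquad\log\frac{\eta_s}{\eta_1}=\log\frac{\theta_s}{\theta_1}+\sum_{j=1}^{s-1}(a_j-2\log\rho_j),$$
with $\theta_1,\theta_s\in[c\gamma^2,2]$. By the choice of constants, each $\xi_j$ is at most a sufficiently small multiple of $\alpha$. The claim follows from (17). ∎

## Proof of Theorem 2

We use the following result of Ji and Telgarsky (2020, Theorems 3.1 and 4.1), specialized to polynomials.

*If the $q_p$ are homogeneous polynomials of a common positive degree and the gradient flow of (1) reaches $NF<\log2$, then $X(t)/\|X(t)\|$ and $-\nabla F(X(t))/\|\nabla F(X(t))\|$ converge to the same unit vector.*

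The *ideal run* replaces each epoch by exact gradient flow. Its snapshots are $X(t_s)$, where $t_0=0$, $t_{s+1}=t_s+\tau_s$, and $\tau_s$ obeys (3).

**Lemma 5.** *Let $\epsilon=0$. For almost every $(\tilde X^0,\tau_0)\in\mathcal B\times(0,\infty)$, the ideal run has $\kappa_s\neq0$ for all $s\ge1$, $t_s\to\infty$, and $\theta_s<2$ for infinitely many $s$.*

*Proof.* **Nonzero denominators.** Fix a trajectory in $\mathcal B$. It is analytic and injective, with $\dot X\ne0$. The secant curvature $\kappa(t,t')$ between $X(t)$ and $X(t')$ therefore extends to a symmetric analytic function on $(0,\infty)^2$, with
$$\kappa(t,t)=-\frac d{dt}\log\|\dot X(t)\|.$$
If $\partial_t\kappa\equiv0$, symmetry makes $\kappa$ constant, and $\|\dot X\|$ is a positive multiple of $e^{-\kappa t}$. For $\kappa>0$ the trajectory would be bounded, contradicting $F\to0$. For $\kappa\le0$ we would have $\int\|\dot X\|^2=\infty$. So $\kappa\,\partial_t\kappa$ vanishes only on a closed null set.

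Off this set, the update $(t,t')\mapsto(t',\,t'+1/|\kappa(t,t')|)$ is a local diffeomorphism. Preimages of null sets are thus null, and almost no pair $t<t'$ ever leads to a zero denominator.

Let $\mathcal E$ be the Borel set of initial data that do lead to one, and let $\varphi_t$ be the flow map. We have shown that for each $X\in\mathcal B$, the set $\{(t,\tau):(\varphi_tX,\tau)\in\mathcal E\}$ is null. By Fubini's theorem and the smoothness of $\varphi_t$, the set $\mathcal E\cap(\varphi_t\mathcal B\times(0,\infty))$ is null for almost every $t$. Each point of $\mathcal B$ lies in $\varphi_t\mathcal B$ for all small $t$. Taking a sequence of admissible $t\downarrow0$ shows that $\mathcal E$ is null.

On bounded time intervals $\kappa$ is bounded, so $\tau_s$ is bounded below there. Hence $t_s\to\infty$.

**Size of $\theta_s$.** By (7) and (8),
$$hu(1-e^{-u})\le\langle\nabla u,X\rangle=h\sum_p\lambda_pq_p\le h(u+N).$$
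The cited theorem then gives $\beta R\sim hu$. As $\Gamma$ has a positive limit, so does $\beta/u^{1-1/h}$. Throughout ideal epoch $s$, uniformly as $s\to\infty$, we therefore have
$$1-o(1)\le\|\nabla\phi\|\le(1+o(1))e^{a_s/u_s}.$$

If $a_s\le1$, then (9) gives $\theta_s\le e-1+o(1)<2$.

If $a_s>1$, then (9) gives $\|\Delta\|\le(1+o(1))a$, and $\rho\le(1+o(1))e^{a/10}$. By the cited theorem, the angle between $\Delta$ and $\nabla\phi(0)$ is $o(1)$. So (10) yields
$$\theta_{s+1}\le\frac{e^{-a}\rho^2\|\Delta\|}{1-o(1)-e^{-a}\rho}\le(1+o(1))\frac{ae^{-0.8a}}{1-e^{-0.9}}<1 .$$
For every large $s$, at least one of $\theta_s,\theta_{s+1}$ is thus below $2$. ∎

*Proof of Theorem 2.* Take initial data as in Lemma 5, and choose $\gamma\in(0,1)$ below the limit of $\Gamma$ along the flow. Choose $s_0$ at which the ideal run has $\Gamma>\gamma$, $\theta<2$, and $u$ as large as needed below.

As $m\to\infty$, an epoch with step size $\tau/m$ converges in probability to the flow for time $\tau$, locally uniformly in the starting point and in $\tau$. Indeed, until the iterates leave a unit neighborhood of the flow, the sampling errors form a martingale with increments $O(1/m)$. Doob's inequality and the discrete Gronwall lemma then apply.

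Rule (3) is continuous along the ideal run. So for large $M$, with probability at least $1-\delta/2$, the actual pairs $(\tilde X^s,\tau_s)$ for $s\le s_0$ lie in any prescribed neighborhood of the ideal ones. We condition on such a history.

**Part (i).** Apply Theorem 1 from epoch $s_0$, with $\delta/2$ in place of $\delta$. Lemma 3(b,c) bounds $\tau_{s_0+1}$ above and below. The initial terms are absorbed into $M$.

**Part (ii).** Use tolerances $\zeta_s=c(s+1)^{-5/4}$ and failure probabilities $\delta/(4(s+1)^2)$. For large $M$, Lemma 2 and Proposition 1 show that, with conditional probability at least $1-\delta/2$, all epochs $s\ge s_0$ are regular and tracked. In the rest of this proof, $O(\cdot)$ may depend on the instance.

Since the $\xi_s$ are small, (17) shows that $u_s$ grows linearly. Hence $\xi_s=O(1/s)$, and (17) improves to $u_s=s\log r+O(\log s)$. By Lemma 3(d), the negative increments of $\log\Gamma_s$ are summable. As $\Gamma_s\le2K$, it converges to some $\Gamma_\infty>0$.

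We claim that $\chi_s\to1$. We know $\chi_s\ge1-o(1)$, and Lemmas 1 and 3(a) give $\log(\chi_{s+1}/\chi_s)\le C\xi_s=O(1/s)$. Suppose that $\chi_s\ge1+2\iota$ for some $\iota>0$ and infinitely many $s$. Then there is $\vartheta\in(0,1)$ such that, for all large such $s$, we have $\chi_j\ge1+\iota$ whenever $\vartheta s\le j\le s$. Lemma 3(d) gives
$$\log\frac{\Gamma_s}{\Gamma_{\lceil\vartheta s\rceil}}\ge\Big(\frac\iota{1+\iota}-o(1)\Big)\frac{u_s-u_{\lceil\vartheta s\rceil}}{u_s}\longrightarrow\frac{\iota(1-\vartheta)}{1+\iota}>0 .$$
This contradicts the convergence of $\Gamma_s$ and proves the claim.

Since $\beta=h\chi u/R$, we get $\rho_s\to1$ and $\omega_s\to0$. Now (14) gives $P_s\to0$, and (15) gives $a_s\to\log r$. Consequently
$$\frac{\tau_{s+1}}{\tau_s}=\frac{\theta_{s+1}}{\theta_s}\,e^{a_s}\rho_s^{-2}\to r .$$

Finally, let $\tilde X^s/R_s\to Z$ along a subsequence on which also $\lambda_p\to\bar\lambda_p$. Then $\min_pq_p(Z)=\Gamma_\infty$. By (8) and $\chi_s\to1$, the angle between $\nabla u(\tilde X^s)$ and $\tilde X^s$ tends to zero. Dividing $\nabla u$ by $R_s^{h-1}$, we obtain
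$$\sum_p\bar\lambda_p\nabla q_p(Z)=h\Gamma_\infty Z .$$
By (7), $\bar\lambda_p=0$ whenever $q_p(Z)>\Gamma_\infty$. So $\Gamma_\infty^{-1/h}Z$ is a KKT point of (4). ∎

## Proof of Theorem 3

Here $h=2$.

**Part (i).** By (5) and (6), $\|\nabla f_p(X)\|\le4NF(X)\|X\|$. Let $\bar F_s=\max_tF(X^s_t)$. Each step of epoch $s$ multiplies the running maximum of $\|X\|$ by at most $1+12N\eta_s\bar F_s$. For $s\ge1$, the whole epoch therefore multiplies it by at most $\exp(12N\bar F_s/\epsilon)$.

If $\sum_s\bar F_s$ were finite, the iterates would be bounded. Then $F$ would be bounded away from zero on them, a contradiction.

**Part (ii).** The ideal run is always defined, and $t_s\to\infty$ as in Lemma 5. Along it, $\theta_s\le F_s\beta_s^2/\epsilon=O(u_se^{-u_s})\to0$. Lemma 2, Lemma 3(a,b,d) and the first assertion of Proposition 1 hold for every $\epsilon\ge0$. So, as in the proof of Theorem 2(ii), with probability at least $1-\delta$ all epochs from some $s_0$ on are regular and tracked.

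On this event, with constants depending on the instance, (8) gives $\beta_s^2\asymp R_s^2\asymp u_s$. By Lemma 3(b), $0<\kappa_{s+1}=O(u_se^{-u_s})$, so $\tau_s\asymp1$. Lemma 3(a) now gives
$$e^{u_{s+1}}-e^{u_s}\asymp e^{u_s}\theta_s=\tau_s\beta_s^2/N\asymp u_s .$$
Since $2\le u_s=O(s)$, summing gives $u_s\asymp\log s$. Summing again gives $e^{u_s}\asymp s\log s$. Thus $\kappa_s\to0$ and $\tau_s\to1/\epsilon$. ∎

A regular ideal epoch is tracked with $\zeta=0$. The limits in Theorems 2(ii) and 3(ii) therefore also hold for ideal runs, which gives the flow times stated after Theorem 3.

## Proof of Theorem 4

The data are noiseless. To see this, add a small positive multiple of the dissimilarity to the squared edge lengths of a regular simplex. The centered Gram matrix stays positive definite on $\mathbf 1^\perp$, so these lengths are realized in $\mathbb R^{n-1}$. After scaling we obtain $X^*$ with all $q_p(X^*)\ge1$.

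Write $q_p(X)=\operatorname{tr}(X^\top L_pX)$, where
$$L_p=(e_l-e_k)(e_l-e_k)^\top-(e_i-e_j)(e_i-e_j)^\top .$$
The gradient flow is
$$\dot X=Q(t)X,\qquad Q=\frac2N\sum_p(1-e^{-f_p})L_p .$$
The matrix $Q$ is symmetric, with $Q\mathbf 1=0$ and $\operatorname{tr}Q=0$. By translation invariance we may assume that $X$ is centered, so it has rank $n-1$.

By Liouville's formula on $\mathbf 1^\perp$, the product of the $n-1$ nonzero singular values of $X(t)$ is constant. Since $\dot X\in L^2(0,\infty)$, we have $\|X(t)\|=O(\sqrt t)$. The pseudoinverse therefore satisfies $\|X(t)^+\|=O(t^{(n-2)/2})$.

By Hardy's inequality, $\|X(t)\|/t\in L^2(1,\infty)$. Since $\|\dot Q\|\le C\|X\|\|\dot X\|$, the Cauchy-Schwarz inequality gives
$$\int_1^\infty\frac{\|\dot Q(t)\|}{t}\,dt<\infty.\tag{18}$$

Suppose that $F(X(t))\downarrow F_\infty>0$. At each time some $f_p$ is at least $F_\infty$, so
$$\operatorname{tr}(X^{*\top}QX^*)\ge\frac2N(1-e^{-F_\infty}).$$
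Hence $\lambda_{\max}(Q(t))\ge2\mu$ for some $\mu>0$ and all $t$.

Define $T_1=2$ and $T_{j+1}=T_j+(n/\mu)\log T_j$. Then $T_j=O(j\log j)$, so $\sum_j1/T_j=\infty$. By (18), infinitely many intervals $[T_j,T_{j+1}]$ satisfy $\int\|\dot Q\|\,dt\le\mu$.

On such an interval, solve $\dot w=Qw$ starting from a top unit eigenvector of $Q(T_j)$, which lies in $\mathbf 1^\perp$. With $\hat w=w/\|w\|$, the Rayleigh quotient $g=\hat w^\top Q\hat w$ satisfies
$$\dot g=2\|(Q-gI)\hat w\|^2+\hat w^\top\dot Q\hat w\ge-\|\dot Q\|.$$
So $\frac d{dt}\log\|w\|=g\ge\mu$ throughout the interval, and $\|w(T_{j+1})\|\ge T_j^{\,n}$.

On the other hand, $w(t)=X(t)X(T_j)^+w(T_j)$, because both sides solve the same linear equation with the same initial value. This gives $\|w(T_{j+1})\|=O(T_j^{(n-1)/2})$, a contradiction for large $j$. Therefore $F(X(t))\to0$. ∎
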